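\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sS}{\mathcal S}
\newcommand{\sA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\KL}{KL}

\title{Tight Quantification of Transfer in Reinforcement Learning\\ via Individual Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much each of several reinforcement learning agents can gain from the observations of the others. Every agent learns its own Markov decision process with $S$ states, $A$ actions and diameter at most $D$. The tasks may differ in rewards and transitions, and they may be learned in sequence, simultaneously, or with any overlap. For arbitrary prescribed distances between the tasks we characterize, up to logarithmic factors, which vectors of individual regret bounds can be guaranteed, provided that the bounds and the task lengths exceed $\tilde O(DS^2A)$. A single algorithm attains all of these vectors. In particular, $T$ steps in a source task learned with regret $B$ are worth $\min\{T,B/d\}$ steps for learning the common transitions of a target task whose rewards differ by $d$. For $\aleph$ agents with arbitrary reward functions in the same environment, the best regret bound that can be given to every agent is of order $\sqrt{SAT}+\min\{\sqrt{DSAT},(DSAT^2/\aleph)^{1/3}\}$. This answers the questions of Tuynman and Ortner on sequential transfer and individual regret in the minimax sense.
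\end{abstract}

\section{Introduction}

A learner that has solved one task should find a related task easier. In supervised learning the size of this advantage depends on how much source data there is and how similar the tasks are. In reinforcement learning (RL) there is a third factor, because the source data is collected by an agent with a goal of its own. The better this agent performs, the less it sees of the policies that are bad for its task, and these may be just the policies the next task requires. A theory of transfer in RL therefore has to account for the collection of the data as well as its use.

The surveys \cite{taylor,lazaric} discuss many criteria for the success of transfer. Tuynman and Ortner \cite{TO} proposed to use the \textit{regret}. They considered $\aleph$ agents with different reward functions in the same Markov decision process (MDP), and showed that sharing observations reduces the bound on the sum of their regrets, the \textit{mutual regret}. They regard this sum as a proxy and leave three questions open. What are the samples from one task worth for another task that is learned afterwards? Can a benefit be guaranteed to an individual agent? And are some algorithms better suited to transfer than others, in a way that their single-agent regret bounds do not reveal? This paper addresses all three by one pair of matching bounds.

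\subsection{Individual Regret and Regret Budgets}

The individual regrets cannot be minimized separately, since an agent can lower the regret of others by exploring more than it needs to. We therefore give each agent $\alpha$ a \textit{regret budget} $B_\alpha$ and ask which vectors $(B_1,\dots,B_\aleph)$ can be guaranteed. The set of these vectors contains the answers to more specific questions, such as the best bound common to all agents, or the best bound for the last task of a sequence given bounds for the earlier ones.

\subsection{Related Work}

For a single agent the minimax regret after $T$ steps is of order $\sqrt{DSAT}$. The lower bound and the algorithm UCRL2 are due to \cite{JOA}, and a tractable algorithm with matching regret to \cite{boone}. More recently, \cite{zamir} obtained $\tilde O(\sqrt{DSAT}+DS^2A)$, where $D$ may be replaced by a known bound on the bias span.

Regret bounds for several agents with different tasks mostly concern sums or averages. Besides \cite{TO}, this applies to \cite{zhangwang,labbi}, who consider similar episodic MDPs, and to \cite{woo}, who obtain the optimal speedup of the total regret in episodic MDPs with shared transitions and known rewards. Individual regret is bounded in \cite{lance} for agents that all have the same task. Regret bounds given a fixed data set from an MDP with shifted transitions appear in \cite{wu}. There the sample counts are given, whereas we ask which counts a source learner can afford.

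The conflict between low regret and informative data is well known for bandits \cite{bubeck,simchi,krishna}. Closest to our question is the work of Xu, Zhang and Murphy \cite{xu}. For two contextual bandit tasks they show that regret $B$ in the first task can force an error of order $1/\sqrt B$ for a fixed policy deployed in the second. Adding uniform exploration matches this up to polynomial factors in the numbers of contexts and actions. In our terms this is the dependence on $B$ for two tasks at constant distance. Blanchard and Goyal \cite{blanchard} minimize the largest regret among groups that have access to different arms of a common bandit. We are not aware of earlier matching bounds on individual regret for different tasks in MDPs.

\subsection{Contributions and Outline}

We define an explicit quantity $\Phi_\alpha$ that depends on the other agents' budgets, on the distances between the tasks, and on when the agents are active. We show that agent $\alpha$ can attain regret $\tilde O(B_\alpha+\Phi_\alpha)$ (Theorem~\ref{thm:upper}), and that regret of order $\Phi_\alpha$ is unavoidable if the other agents keep to their budgets (Theorem~\ref{thm:lower}). Thus, up to logarithmic factors, a budget vector can be guaranteed if and only if $B_\alpha\ge\Phi_\alpha$ for all $\alpha$.

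The main step is Theorem~\ref{thm:cover}. It shows that an agent can spend its budget so that its samples are of optimal worst-case value for \textit{all} other tasks at once, without knowing anything about these tasks. This is achieved along a single trajectory without resets.

Section~\ref{sec:mdp} collects preliminaries, and Section~\ref{sec:transfer} introduces the setting and the quantity $\Phi_\alpha$. Section~\ref{sec:bounds} presents the algorithm and the results, which are discussed in Section~\ref{sec:disc}. Section~\ref{sec:open} states what remains open. All proofs are in the appendices.

\section{MDP Preliminaries}\label{sec:mdp}

All MDPs have the same $S$ states $\sS$ and $A$ actions $\sA$. We write $x=(s,a)$ for a state-action pair.

\begin{defn}
An MDP $M_\alpha$ is given by an initial state and, for each pair $x$, a reward distribution on $[0,1]$ with mean $r^\alpha(x)$ and a distribution $p^\alpha_x$ of the next state.
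\end{defn}

For a distribution $q$ and a function $v$ we write $qv$ for the mean and $\sigma_q(v)$ for the standard deviation of $v$ under $q$. Further, $\spn(v):=\max v-\min v$, $\tv(q,q'):=\frac12\|q-q'\|_1$, and $\hel(q,q'):=\|\sqrt q-\sqrt{q'}\|_2$.

\subsection{Diameter and Optimality Equation}

We assume that all MDPs have \textit{diameter} at most a known value $D\ge1$. That is, any state can be reached from any other in at most $D$ expected steps by a suitable policy. Let $\Pi_\alpha$ be the set of \textit{stationary distributions} of $M_\alpha$, that is, of distributions $\mu$ on $\sS\times\sA$ with $\sum_a\mu(s,a)=\sum_x\mu(x)p^\alpha_x(s)$ for all $s$. The optimal average reward for a reward function $f\ge0$ is $\rho_\alpha(f):=\max_{\mu\in\Pi_\alpha}\mu f$. There is a \textit{bias function} $h$ for $f$ with
\begin{equation}\label{eq:bellman}
\rho_\alpha(f)+h(s)=\max_a\{f(s,a)+p^\alpha_{s,a}h\}\quad\text{for all }s,\qquad \spn(h)\le D\rho_\alpha(f).
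\end{equation}
For the equation see \cite[Chapters 8 and 9]{puterman}. The span bound \cite{regal} follows by summing $h(s)\ge p^\alpha_{s,a}h-\rho_\alpha(f)$ along a fastest policy to a state maximizing $h$. It will be important that this bound does not involve $\max f$.

\subsection{Regret and Pseudo-Regret}

Let $\rho^*_\alpha:=\rho_\alpha(r^\alpha)$ and fix a bias function $h^\alpha$ for $r^\alpha$. The \textit{gap} of $x=(s,a)$ is
\[
\Delta^\alpha(x):=\rho^*_\alpha+h^\alpha(s)-r^\alpha(x)-p^\alpha_xh^\alpha\in[0,D+1].
\]
For $\mu\in\Pi_\alpha$ we have $\mu\Delta^\alpha=\rho^*_\alpha-\mu r^\alpha\in[0,1]$. If an agent visits the pairs $x_1,\dots,x_{T_\alpha}$ and obtains rewards $r_1,\dots,r_{T_\alpha}$, its \textit{regret} and \textit{pseudo-regret} are
\[
R^\alpha:=T_\alpha\rho^*_\alpha-\sum_i r_i,\qquad G^\alpha:=\sum_i\Delta^\alpha(x_i).
\]
By telescoping, their expectations differ by at most $D$.

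\section{Transfer Learning}\label{sec:transfer}

\subsection{Sequential and Simultaneous Tasks}

There are agents $\alpha=1,\dots,\aleph$ and rounds $t=1,2,\dots$. Agent $\alpha$ is active in a fixed interval $I_\alpha$ of $T_\alpha$ rounds and takes one step in $M_\alpha$ in each of them. We write $T_\alpha(t)$ for the number of its steps up to and including round $t$. Given the past and the chosen actions, the outcomes of different agents in a round are independent. After each round all observations are shared. Consecutive intervals give sequential transfer, and equal intervals give the multi-agent setting of \cite{TO}.

The distances between two tasks are
\[
d^r_{\alpha\beta}:=\max_x|r^\alpha(x)-r^\beta(x)|,\qquad d^p_{\alpha\beta}:=D\max_x\tv(p^\alpha_x,p^\beta_x),\qquad d_{\alpha\beta}:=d^r_{\alpha\beta}+d^p_{\alpha\beta}.
\]
The agents know upper bounds $\bar d^r_{\alpha\beta}\in[0,1]$ and $\bar d^p_{\alpha\beta}\in[0,D]$ on the first two, and we set $\bar d:=\bar d^r+\bar d^p$. Passing to shortest paths, we may assume that $\bar d^r$ and $\bar d^p$ are pseudometrics. Let $\cC$ be the class of all \textit{instances} $(M_1,\dots,M_\aleph)$ that satisfy these bounds and the bound on the diameter. The model of \cite{TO} has $\bar d^p_{\alpha\beta}=0$ and $\bar d^r_{\alpha\beta}=1$ for $\alpha\ne\beta$.

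\begin{defn}
A vector $B=(B_1,\dots,B_\aleph)$ is \emph{achievable} if some algorithm guarantees $\E R^\alpha\le B_\alpha$ for all agents $\alpha$ on all instances in $\cC$. The algorithm may be randomized, may control all agents centrally, and may depend on $\cC$ and on the intervals $I_\alpha$.
\end{defn}

\subsection{The Worth of Another Agent's Experience}

Suppose that agent $\alpha$ wants to find an $\eps$-optimal policy. A candidate policy may cost agent $\beta$ about $\eps+d_{\alpha\beta}$ per useful sample, so that $\beta$ can afford about $B_\beta/(\eps+d_{\alpha\beta})$ such samples. Agent $\beta$ is also limited by its time. We therefore define the \textit{worth} of its experience up to round $t$ as
\begin{equation}\label{eq:worth}
w_{\beta\alpha}(t,\eps):=\min\Big\{\frac{T_\beta(t)}{1+d_{\alpha\beta}},\ \frac{B_\beta}{\eps+d_{\alpha\beta}}\Big\}.
\end{equation}
Let $\circ\in\{r,p\}$ stand for rewards or transitions. Samples of type $\circ$ are counted only if their bias is known to be below $\eps$, which gives the effective sample size
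\[
W^\circ_\alpha(t,\eps):=T_\alpha(t)+\sum_{\beta\ne\alpha:\ \bar d^\circ_{\alpha\beta}<\eps}w_{\beta\alpha}(t,\eps).
\]
With $V^r:=1$ and $V^p:=D$, accuracy $\eps$ should require $V^\circ SA/\eps^2$ samples of type $\circ$. Until these are available, the agent may lose $\eps$ per step. This suggests the following definition.

\begin{defn}
The \emph{learning cost} of agent $\alpha$ is $\Phi_\alpha(B,d):=\Phi^r_\alpha+\Phi^p_\alpha$, where
\[
\Phi^\circ_\alpha:=\sup\Big\{\eps\,T_\alpha(t)\ :\ t\in I_\alpha,\ \eps\in(0,1],\ W^\circ_\alpha(t,\eps)\le V^\circ SA/\eps^2\Big\}.
\]
We write $\Phi_\alpha(B,\bar d)$ when $d$ is replaced by $\bar d$ in \eqref{eq:worth}.
\end{defn}

The learning cost does not depend on $B_\alpha$ and is nonincreasing in the other budgets. Moreover, $\Phi_\alpha(B,d)\le\Phi_\alpha(B,\bar d)\le2\sqrt{DSAT_\alpha}$.

\section{Regret Bounds for Individual Agents}\label{sec:bounds}

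\subsection{UCRL with a Regret Budget}

Let $\delta\in(0,1)$, let $\bar T\ge\sum_\alpha T_\alpha$ be known, and set
\[
L:=\log_2(8SA\bar T^3/\delta),\qquad H:=10^3DL,\qquad B_0:=10^4HS^2AL^2=10^7DS^2AL^3 .
\]
We have not optimized the constants. Each agent runs its own copy of the following algorithm. It counts its steps by $i=1,2,\dots$, and $\bar\imath$ denotes the largest power of two not exceeding $i$. Powers of two include $1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}\quad Budget-UCRL for agent $\alpha$ with budget $B_\alpha$
\smallskip\hrule\smallskip
\noindent At step $i$, in state $s_i$:
\begin{enumerate}
\item Let the \textit{allowance} $Z=Z_i$ be the smallest of $B_0,2B_0,4B_0,\dots$ that is at least $\min\{i,B_\alpha\}$ and at least $\hat E_{i-1}:=\sum_{j<i}\hat e_j$.
\item Start a new \textit{episode} if $i$ is a power of two, if $Z_i\ne Z_{i-1}$, or if step $i-1$ raised the agent's own number of visits in a pair to a power of two. In that case:
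\begin{enumerate}
\item Set $\tau:=Z/(10^7L^2\bar\imath)$. Compute empirical mean rewards $\hat r(x)$ from the samples of all agents $\beta$ with $\bar d^r_{\alpha\beta}\le\tau$, and empirical transition probabilities $\hat p_x$ from those with $\bar d^p_{\alpha\beta}\le\tau$. Let $N^r(x)$ and $N^p(x)$ be the respective sample counts, and $n(x)$ the agent's own count. Zero counts are replaced by $1$. Without samples, $\hat r(x):=0$ and $\hat p_x$ is uniform.
\item Set $\tilde r(x):=\hat r(x)+\sqrt{L/N^r(x)}$ and
\[
Q(x):=\Big\{q:\hel^2(q,\hat p_x)\le\frac{2L}{N^p(x)}\Big\},\qquad b(x):=\frac ZL\Big(\frac1{SA\,n(x)}+\frac1{\bar\imath}\Big).
\]
\item Define the operators
\begin{align*}
\cL h(s)&:=\max_a\Big\{\tilde r(s,a)+b(s,a)+\max_{q\in Q(s,a)}qh\Big\},\\
\cT h(s)&:=\min\Big\{\cL h(s),\ \min_{s'}\cL h(s')+H\Big\},
\end{align*}
and find $\tilde h$ with $\spn(\tilde h)\le H$ and $\spn(\cT\tilde h-\tilde h)\le1/\bar T$.
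\end{enumerate}
\item Choose an action $a_i$ attaining the maximum in $\cL\tilde h(s_i)$. With $x_i=(s_i,a_i)$, record
\[
\hat e_i:=\sqrt{L/N^r(x_i)}+\sigma_{\hat p_{x_i}}(\tilde h)\sqrt{L/N^p(x_i)} .
\]
\end{enumerate}
\hrule\medskip

The operator $\cT$ is monotone and commutes with adding constants. Hence $\gamma\cT$ with $\gamma:=1-1/(2H\bar T)$ is a contraction in the maximum norm. Its values have span at most $H$, and its fixed point satisfies $\spn(\cT h-h)\le1/(2\bar T)$. So $\tilde h$ is found by $\tilde O(H\bar T)$ iterations, in which the maximizations over $Q(x)$ are convex programs.

The optimistic planning is that of UCRL2 \cite{JOA}, with the span truncation of \cite{scal}. The use of a divergence ball as a variance bonus is known from robust optimization \cite{duchi}. The part that matters for transfer is the bonus $b$. It depends on the agent's \textit{own} counts and is scaled to use up the allowance. Bonuses of order $1/n$ have been used for other purposes in \cite{kolter,menard}. An agent needs to know neither the other agents' budgets, nor which agents will arrive later, nor the true distances $d_{\alpha\beta}$.

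\subsection{Upper Bound on the Individual Regret}

In the next two theorems all agents run Budget-UCRL on an instance in $\cC$, and $B_\alpha,T_\alpha\ge B_0$ for all $\alpha$. By $C$ we denote absolute constants.

\begin{theorem}\label{thm:upper}
With probability at least $1-\delta$, the pseudo-regret of every agent $\alpha$ satisfies
\[
G^\alpha\le CL^4\big(B_\alpha+\Phi_\alpha(B,d)\big),
\]
where $d$ are the true distances of the instance. For $\delta=1/\bar T$ a bound of the same form holds for $\E R^\alpha$.
\end{theorem}

Theorem~\ref{thm:upper} rests on a guarantee for the data each agent leaves behind. Let $N^\beta_m(x)$ be the number of visits of agent $\beta$ in $x$ during its first $m$ steps.

\begin{theorem}\label{thm:cover}
With probability at least $1-\delta$, for all agents $\alpha,\beta$, all $B_0\le m\le T_\beta$ and all $\mu\in\Pi_\alpha$, the counts $N^\beta_m(x)$ are positive and
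\[
\sum_x\frac{\mu(x)}{N^\beta_m(x)}\le400\,SAL^2\Big(\frac{1+d_{\alpha\beta}}m+\frac{\mu\Delta^\alpha+d_{\alpha\beta}}{B_\beta}\Big).
\]
\end{theorem}

For $w$ samples allocated in proportion to $\mu$, the left side would be the size of the support of $\mu$ divided by $w$, which is $SA/w$ in the worst case. So agent $\beta$ serves every $\eps$-optimal policy of every task about as well as if it had collected $w_{\beta\alpha}$ samples for that policy alone. Inequalities that bound coverage by suboptimality are familiar from contextual bandits \cite{monster} and from inverse gap weighting in episodic MDPs \cite{foster}. Here such an inequality holds for the realized counts of one trajectory, at the optimal rate in $D$, $S$ and $A$, and for policies in other MDPs.

\subsection{Lower Bound and Achievable Budgets}

\begin{theorem}\label{thm:lower}
Let $S,A\ge10$ and $D\ge4\log_AS+8$. Fix any intervals $I_\beta$, pseudometrics $\bar d^r,\bar d^p$, and an agent $\alpha$. If an algorithm guarantees $\E R^\beta\le B_\beta$ on $\cC$ for all $\beta\ne\alpha$, then on some instance in $\cC$
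\[
\E R^\alpha\ge10^{-9}\,\Phi_\alpha(B,\bar d)-D .
\]
\end{theorem}

If the mean rewards are known to the agents, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\Phi^p_\alpha$ in place of $\Phi_\alpha$. The algorithm then uses $\tilde r:=r^\alpha$, and the terms $\sqrt{L/N^r}$ are deleted from the algorithm and the proof.

For the corollaries we assume the conditions of Theorem~\ref{thm:lower} on $S,A,D$ and that all $T_\alpha\ge B_0$. Regret means expected regret, and $\tilde O$ hides powers of $L$ with $\delta=1/\bar T$. The first corollary combines the two theorems directly.

\begin{corollary}\label{cor:region}
Let $B_\alpha\ge B_0$ for all $\alpha$. If $B$ is achievable, then $\Phi_\alpha(B,\bar d)=O(B_\alpha)$ for all $\alpha$. Conversely, if $\Phi_\alpha(B,\bar d)=O(B_\alpha)$ for all $\alpha$, then Budget-UCRL with budgets $B$ has regret $O(L^4B_\alpha)$ for every agent on all of $\cC$.
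\end{corollary}

The next one concerns transfer from one task to another.

\begin{corollary}\label{cor:two}
Let task 2 be learned after task 1, with distance bounds $\bar d^r,\bar d^p$ and $\bar d=\bar d^r+\bar d^p$. For $B\ge\max\{B_0,\sqrt{DSAT_1}\}$ set $w:=\min\{T_1/(1+\bar d),B/\bar d\}$ and
\[
\cR_2:=\sum_{\circ\in\{r,p\}}\min\Big\{\sqrt{V^\circ SAT_2},\ \ \bar d^\circ T_2+T_2\sqrt{V^\circ SA/w}\Big\}.
\]
Regret $\tilde O(B)$ in task 1 and $\tilde O(\cR_2+B_0)$ in task 2 can be guaranteed together. Any algorithm that guarantees regret $B$ in task 1 has worst-case regret $\Omega(\cR_2)-D$ in task 2.
\end{corollary}

The last one concerns many tasks in a common environment.

\begin{corollary}\label{cor:many}
Let all tasks have length $T$, and let $\bar d^p_{\alpha\beta}=0$ and $\bar d^r_{\alpha\beta}=d\in[0,1]$ for $\alpha\ne\beta$. Set
\[
\cR(k):=\sqrt{\frac{DSAT}k}+\min\Big\{\sqrt{DSAT},\Big(\frac{d\,DSAT^2}k\Big)^{1/3}\Big\}+\min\big\{\sqrt{SAT},\,dT\big\}.
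\]
\begin{itemize}
\item[(a)] If $\aleph\ge2$ agents learn simultaneously, regret $\tilde O(\cR(\aleph)+B_0)$ can be guaranteed to each of them. Under any algorithm some agent has worst-case regret $\Omega(\cR(\aleph))-D$.
\item[(b)] If the tasks are learned in sequence, regret $\tilde O(\cR(k)+B_0)$ in the $k$-th task can be guaranteed for all $k$ together. Any algorithm that guarantees $O(\cR(j))$ in all tasks $j<k$ has worst-case regret $\Omega(\cR(k))-D$ in task $k$.
\end{itemize}
For known rewards the same holds without the last term of $\cR$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For shared transitions, the transition term of $\cR_2$ is of order $T_2\sqrt{DSA/(w+T_2)}$. This is the growth of the single-agent bound $\sqrt{DSAT}$ between steps $w$ and $w+T_2$. In this sense the source task gives the target a head start of $w\approx\min\{T_1,B/\bar d\}$ steps. For a source learned at the minimax rate $B=\sqrt{DSAT_1}$, all $T_1$ steps count if $\bar d\le\sqrt{DSA/T_1}$. For unrelated rewards only about $\sqrt{DSAT_1}$ of them count, and the head start can be enlarged only by accepting more regret in the source task.

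In the model of \cite{TO} we have $d=1$, and Corollary~\ref{cor:many} gives the individual regret
\[
\sqrt{SAT}+\min\big\{\sqrt{DSAT},\,(DSAT^2/\aleph)^{1/3}\big\}
\]
up to logarithmic factors, once $\sqrt{SAT}\ge B_0$. This explains why the improvement of the mutual regret has no counterpart for each agent. With fewer than $\sqrt{T/(DSA)}$ agents, no common guarantee is of smaller order than the single-agent rate. Beyond this threshold the regret falls like $\aleph^{-1/3}$. It reaches the cost $\sqrt{SAT}$ of learning the agent's own rewards at $\aleph\approx D\sqrt{T/(SA)}$. For identical tasks ($d=0$), in contrast, every agent gains the full factor $\sqrt\aleph$.

Regarding the comparison of algorithms, Corollary~\ref{cor:region} shows that no algorithm improves on the worst-case guarantees of Budget-UCRL by more than logarithmic factors. As \textit{sources} of data, however, algorithms differ by more than that. Take two tasks in sequence with $\bar d^p=0$ and $\bar d^r=1$. The proof of Theorem~\ref{thm:lower} then uses the regret of the first agent only on one MDP, which depends only on $D$, $S$ and $A$. On a fixed MDP, UCRL2 has expected regret $O(\log T_1)$ \cite[Theorem~4]{JOA}. So if $T_1$ is polynomial in $T_2$ and $T_2$ is large, every learner using the data of UCRL2 has worst-case regret $\Omega(\sqrt{DSAT_2})$, as it would have without the data. Budget-UCRL with $B_1=\sqrt{DSAT_1}$ is minimax optimal on the first task up to logarithmic factors, and permits regret
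\[
\tilde O\big(\sqrt{SAT_2}+T_2(DSA/T_1)^{1/4}+B_0\big)
\]
on the second. For known rewards the first term disappears. What limits a source is thus its regret on \textit{easy} instances, which its worst-case bound does not reveal.

\section{Open Questions and Future Work}\label{sec:open}

Our characterization covers budgets and task lengths above $B_0=\tilde O(DS^2A)$. This threshold has the same form as the additive term in the single-agent bound of \cite{zamir}. We do not determine the achievable budgets below it, nor the optimal logarithmic factors.

The bounds are tight in the worst case over tasks at given distances. A particular pair of tasks may permit more transfer, for example when their rewards differ only on irrelevant states. A characterization for each single instance is open.

Finally, the algorithm adapts to the true distances in \eqref{eq:worth}, but it uses $D$ and relies on the bounds $\bar d^r,\bar d^p$ to decide which samples to pool. It would be interesting to know which guarantees remain possible without this knowledge.

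\appendix

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:cover}}

We first show that an agent's regret and its excess optimism are both bounded by its allowance, whatever the other agents do. Small excess optimism gives Theorem~\ref{thm:cover}. That theorem, applied to the other agents, then bounds the allowance.

\subsection{Two Drift Inequalities}

For distributions $q,q'$ and a function $v$ on $\sS$,
\begin{align}
|(q-q')v|&\le2\hel(q,q')\,\sigma_{q'}(v)+\hel^2(q,q')\spn(v),\label{eq:h1}\\
|\sigma_q(v)-\sigma_{q'}(v)|&\le\hel(q,q')\spn(v).\label{eq:h2}
\end{align}
To see this, shift $v$ so that $q'v=0$. Then \eqref{eq:h1} follows from $q-q'=2\sqrt{q'}(\sqrt q-\sqrt{q'})+(\sqrt q-\sqrt{q'})^2$ and Cauchy--Schwarz. Inequality \eqref{eq:h2} follows from $\sigma_q(v)\le\|\sqrt q\,v\|_2$, the triangle inequality and symmetry.

For a function $u$ with $\spn(u)\le U$, let $u_0:=u-\min u$ and $\phi_U(u):=u_0+u_0^2/(2U)$. This function has values in $[0,3U/2]$.

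\begin{lemma}\label{lem:convex}
Let $\spn(u)\le U$ and $v=\phi_U(u)$. If $qu-u(s)\ge f-g$ for numbers $f,g\ge0$, then for any distribution $q'$
\[
q'v-v(s)\ge f-2g+\frac{\sigma_{q'}^2(u)}{4U}-18U\hel^2(q,q').
\]
\end{lemma}
\begin{proof}
Assume $\min u=0$ and write $\sigma=\sigma_{q'}(u)$, $\eta=\hel(q,q')$. The map $\phi(z)=z+z^2/(2U)$ is convex with derivative in $[1,2]$ on $[0,U]$, and $q'v=\phi(q'u)+\sigma^2/(2U)$. Further,
\[
\phi(q'u)-\phi(u(s))\ge\phi'(u(s))\big(q'u-u(s)\big)\ge f-2g-2|(q-q')u|.
\]
By \eqref{eq:h1}, $2|(q-q')u|\le4\eta\sigma+2U\eta^2\le\sigma^2/(4U)+18U\eta^2$.
\end{proof}

\begin{lemma}\label{lem:drift}
Consider the steps of an agent from a fixed step on, and let $p_i$ be the distribution of $s_{i+1}$ given the past. Let $u_i$ be functions determined before the $i$-th transition, with $\spn(u_i)\le U$, such that the sequence $(u_i)$ consists of at most $K$ constant stretches. With probability at least $1-\exp(-L)$ the following holds for all $m$. Whenever distributions $q_i$ and numbers $f_i,g_i\ge0$ satisfy $q_iu_i-u_i(s_i)\ge f_i-g_i$ for $i\le m$, then
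\[
\sum_{i\le m}\Big(f_i+\frac{\sigma^2_{p_i}(u_i)}{8U}\Big)\le\sum_{i\le m}\big(2g_i+18U\hel^2(q_i,p_i)\big)+U(2K+32L).
\]
\end{lemma}
\begin{proof}
Let $v_i=\phi_U(u_i)$ and $Y_i=p_iv_i-v_i(s_{i+1})$. The $Y_i$ are martingale differences with $|Y_i|\le3U/2$ and conditional variance at most $4\sigma^2_{p_i}(u_i)$. Let $\lambda=1/(32U)$. Since $\exp(z)\le1+z+z^2$ for $z\le1$, the process $\exp\big(\sum_{i\le m}(\lambda Y_i-4\lambda^2\sigma^2_{p_i}(u_i))\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\exp(-L)$,
\[
\sum_{i\le m}Y_i\le\sum_{i\le m}\frac{\sigma^2_{p_i}(u_i)}{8U}+32UL\quad\text{for all }m.
\]
Telescoping in each stretch gives $\sum_{i\le m}(v_i(s_{i+1})-v_i(s_i))\le2UK$. Add these two bounds and apply Lemma~\ref{lem:convex} with $q'=p_i$ to each term $p_iv_i-v_i(s_i)$.
\end{proof}

\subsection{Counting and Confidence Bounds}

Fix an agent $\alpha$ and write $r,p,\Delta,\rho^*$ for its rewards, transitions, gaps and optimal average reward. For an episode define
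\begin{gather*}
e^r(x):=\sqrt{L/N^r(x)},\qquad e^p(x):=\sigma_{p_x}(h^\alpha)\sqrt{L/N^p(x)},\qquad e:=e^r+e^p,\\
\zeta(x):=\frac{SL}{n(x)}+\frac\tau D,\qquad y:=\max_s\big(\cT\tilde h-\tilde h\big)(s)-\rho^* .
\end{gather*}
We call $y$ the \textit{excess optimism}. A subscript $i$ refers to the episode containing step $i$ and, for functions of a pair, to evaluation at $x_i$. Let $E_m:=\sum_{i\le m}e_i$, and define $E^r_m,E^p_m$ likewise.

The following facts hold on every trajectory. The allowance is nondecreasing. Since $\hat e_i\le(H+1)\sqrt L\le B_0$, we have $\hat E_m\le2Z_m$ and $Z_m\le2\bar TB_0$. So the allowance takes at most $L$ values, and there are at most $3SAL$ episodes. If a pair has been visited $k\ge1$ times before step $i$, the count $n$ used for it in step $i$ is at least the largest power of two not exceeding $k$. With the definitions of $b$, $\tau$ and $B_0$ this gives
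\begin{equation}\label{eq:count}
\sum_{i\le m}\frac1{n_i}\le SAL,\qquad\sum_{i\le m}b_i\le2Z_m,\qquad H\zeta(x)\le10^{-4}\,b(x).
\end{equation}
Also $N^r,N^p\ge n$, as the agent always uses its own samples.

\begin{lemma}\label{lem:conf}
With probability at least $1-5SA\bar T^3\exp(-L)$, for all agents, episodes and pairs $x$:
\begin{itemize}
\item[(a)] $\hel(\hat p_x,p_x)\le3\sqrt{\zeta(x)}$, and $\hel^2(q,p_x)\le20\zeta(x)$ for all $q\in Q(x)$;
\item[(b)] $\tilde r(x)-r(x)+(q-p_x)h^\alpha\le5e(x)+H\zeta(x)$ for all $q\in Q(x)$;
\item[(c)] $\tilde r(x)-r(x)+(q^*_x-p_x)h^\alpha\ge-H\zeta(x)$ for some $q^*_x\in Q(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\alpha$, $x$, and one of the at most $\aleph\le\bar T$ sets of the form $P=\{\beta:\bar d^p_{\alpha\beta}\le\tau\}$. Let $\nu:=\max_{\beta\in P}\bar d^p_{\alpha\beta}/D$. Order the transitions observed in $x$ by agents in $P$ by round and then by agent. Using additional randomness, couple each of them with a state that, given the past, has distribution $p_x$ and differs from the observed state with probability at most $\nu$. These states, continued by fresh draws if necessary, are i.i.d. Let $\check p$ be the empirical distribution of the first $k\le\bar T$ of them, and let $\sigma:=\sigma_{p_x}(h^\alpha)$. We use three standard bounds.
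\begin{itemize}
\item The method of types \cite[Chapter 11]{cover} gives $\Pr(\KL(\check p\|p_x)\ge z)\le(k+1)^{S-1}\exp(-kz)$. So $\hel^2(\check p,p_x)\le\KL(\check p\|p_x)\le SL/k$, except with probability $\exp(-L)$.
\item By Bernstein's inequality, $|(\check p-p_x)h^\alpha|\le\sigma\sqrt{2L/k}+DL/k$, except with probability $2\exp(-L)$.
\item The number $J$ of disagreements among the first $k$ couplings satisfies $\E\exp(J)\le\exp(2k\nu)$. So $J\le2k\nu+L$, except with probability $\exp(-L)$.
\end{itemize}
Similarly, for each set of agents used for rewards, Azuma--Hoeffding shows that the average of the first $k$ rewards in $x$ is within $\sqrt{L/k}$ of the average of their conditional means, except with probability $\exp(-L)$. A union bound over agents, sets, pairs and $k$ gives the stated probability.

Now consider an episode and omit $x$. Let $k=N^p$ and $\omega:=\sqrt{2L/k}\le\sqrt{2\zeta}$. We have $\nu\le\tau/D$ and $\tv(\hat p,\check p)\le2\nu+L/k$. Since $\hel^2\le2\tv$, it follows that
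\[
\hel(\hat p,p)\le3\sqrt\zeta,\qquad|(\hat p-p)h^\alpha|\le\sigma\omega+2D\zeta,\qquad-D\zeta\le\tilde r-r\le2e^r+D\zeta .
\]
These bounds also hold trivially when there are no samples. Claim (a) follows from $(3+\sqrt2)^2\le20$.

By \eqref{eq:h2}, $\hat\sigma:=\sigma_{\hat p}(h^\alpha)$ satisfies $|\hat\sigma-\sigma|\le3D\sqrt\zeta$. For $q\in Q$, \eqref{eq:h1} then gives
\[
(q-p)h^\alpha\le2\omega\hat\sigma+D\omega^2+\sigma\omega+2D\zeta\le5e^p+13D\zeta,
\]
which proves (b).

For (c) let $\theta:=\min\{\omega/\hat\sigma,1/D\}$ and $q^*(s):=\hat p(s)\big(1+\theta(h^\alpha(s)-\hat ph^\alpha)\big)$. This is a distribution. As $|\sqrt{1+z}-1|\le|z|$, we have $\hel^2(q^*,\hat p)\le\theta^2\hat\sigma^2\le\omega^2$, so $q^*\in Q$. Finally,
\[
(q^*-\hat p)h^\alpha=\theta\hat\sigma^2\ge\omega\hat\sigma-D\omega^2/4\ge\omega\sigma-5D\zeta,
\]
and hence $(q^*-p)h^\alpha\ge-7D\zeta$.
\end{proof}

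We will apply Lemma~\ref{lem:drift} at most $2+2\log_2\bar T\le2\bar T$ times per agent. By the choice of $L$, these applications and Lemma~\ref{lem:conf} all succeed with probability at least $1-\delta$. We work on this event from now on.

\subsection{Optimism for the Bonus}

The bonus depends on the data, and the sets $Q(x)$ need not contain the true transition probabilities. Nevertheless the algorithm is optimistic for the rewards plus a quarter of the bonus.

\begin{lemma}\label{lem:opt}
In every episode, $y\ge\min\{\rho_\alpha(r+b/4)-\rho^*,\ 250L\}\ge0$.
\end{lemma}
\begin{proof}
Suppose first that $\spn(h)\le H$ and $\cL h\ge h+\rho^*+\lambda$ for a number $\lambda$. Then also $\cT h\ge h+\rho^*+\lambda$. Let $s$ maximize $h-\tilde h$. Since $\cT$ is monotone and commutes with constants, $(\cT h-h)(s)\le(\cT\tilde h-\tilde h)(s)$, and so $y\ge\lambda$.

For $\theta\in[0,1]$ let $\lambda=\lambda(\theta):=\rho_\alpha(r+\theta b/4)-\rho^*\ge0$, and suppose that $\lambda\le250L=H/(4D)$. We construct a function $h$ as above. Let $h'$ be a bias function for $r+\theta b/4$ and $u:=h'-h^\alpha$. By \eqref{eq:bellman}, $\spn(u)\le D(2+\lambda)\le H/2$, and for every state $s$ there is a pair $x=(s,a)$ with
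\[
p_xu-u(s)=\lambda+\Delta(x)-\theta b(x)/4 .
\]
Let $v:=\phi_{H/2}(u)$ and $h:=h^\alpha+v$, so that $\spn(h)\le D+3H/4\le H$. By Lemma~\ref{lem:convex} and Lemma~\ref{lem:conf}(a),
\[
q^*_xv-v(s)\ge\lambda+\Delta(x)-b(x)/2-180H\zeta(x).
\]
With Lemma~\ref{lem:conf}(c) and \eqref{eq:count} we obtain
\begin{align*}
\cL h(s)&\ge\rho^*+h^\alpha(s)-\Delta(x)+b(x)-H\zeta(x)+q^*_xv\\
&\ge h(s)+\rho^*+\lambda+b(x)/2-181H\zeta(x)\ \ge\ h(s)+\rho^*+\lambda .
\end{align*}
Thus $y\ge\lambda(\theta)$ whenever $\lambda(\theta)\le250L$. The claim follows because $\lambda$ is continuous and $\lambda(0)=0$.
\end{proof}

\subsection{Regret and Excess Optimism in Terms of the Allowance}

\begin{lemma}\label{lem:master}
For all $m\le T_\alpha$,
\begin{equation}\label{eq:master}
\sum_{i\le m}(y_i+\Delta_i)\le40Z_m,\qquad E_m\le3Z_m,\qquad Z_m\le\max\big\{B_0,\,2\min\{m,B_\alpha\},\,4E_m\big\}.
\end{equation}
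If also $m\ge B_0$, then for $\circ\in\{r,p\}$
\begin{equation}\label{eq:own}
\sum_{i\le m}\sigma^2_{p_i}(h^\alpha)\le17Dm,\qquad E^\circ_m\le5L\sqrt{V^\circ SAm}.
\end{equation}
\end{lemma}
\begin{proof}
Let $u_i:=\tilde h_i-h^\alpha$, so that $\spn(u_i)\le2H$, and let $q_i\in Q(x_i)$ maximize $q\tilde h_i$. By the choice of $a_i$,
\[
\tilde r_i+b_i+q_i\tilde h_i=\cL\tilde h_i(s_i)\ge\cT\tilde h_i(s_i)\ge\tilde h_i(s_i)+\rho^*+y_i-1/\bar T .
\]
Subtracting $r(x_i)+p_ih^\alpha=\rho^*+h^\alpha(s_i)-\Delta_i$ and using Lemma~\ref{lem:conf}(b) gives
\[
q_iu_i-u_i(s_i)\ge(y_i+\Delta_i)-(1/\bar T+b_i+5e_i+H\zeta_i).
\]
Both brackets are nonnegative. Apply Lemma~\ref{lem:drift} with $U=2H$ and $K=3SAL$, and write $\Sigma_m:=\sum_{i\le m}\sigma^2_{p_i}(u_i)$. By Lemma~\ref{lem:conf}(a), \eqref{eq:count} and $HSAL^2\le10^{-4}Z_m$,
\begin{equation}\label{eq:m1}
\sum_{i\le m}(y_i+\Delta_i)+\frac{\Sigma_m}{16H}\le2+4Z_m+10E_m+722\sum_{i\le m}H\zeta_i+76HSAL\le10(Z_m+E_m).
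\end{equation}

Next we compare $E_m$ with its observable counterpart. By \eqref{eq:h2},
\[
|\sigma_{\hat p_i}(\tilde h_i)-\sigma_{p_i}(h^\alpha)|\le3H\sqrt{\zeta_i}+\sigma_{p_i}(u_i),
\]
so that $|\hat e_i-e_i|\le3H\zeta_i+\sigma_{p_i}(u_i)\sqrt{L/n_i}$. Cauchy--Schwarz, \eqref{eq:count} and \eqref{eq:m1} yield
\[
|\hat E_m-E_m|\le6\cdot10^{-4}Z_m+\sqrt{160HSAL^2(Z_m+E_m)}\le(Z_m+E_m)/5 .
\]
As $\hat E_m\le2Z_m$, this implies $E_m\le3Z_m$, and then \eqref{eq:m1} gives the first claim. If $Z_m>\max\{B_0,2\min\{m,B_\alpha\}\}$, then $Z_m\le2\hat E_m$ by the definition of the allowance, and the last display gives $Z_m\le4E_m$. This proves \eqref{eq:master}.

For \eqref{eq:own}, the function $u=-h^\alpha$ satisfies $p_iu-u(s_i)=r(x_i)+\Delta_i-\rho^*\ge-1$. Lemma~\ref{lem:drift} with $U=D$, $K=1$, $q_i=p_i$, $f_i=0$ and $g_i=1$ gives
\[
\sum_{i\le m}\sigma^2_{p_i}(h^\alpha)\le16Dm+272D^2L\le17Dm .
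\]
The bounds on $E^\circ_m$ follow by Cauchy--Schwarz and \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover}}

We apply the above to agent $\beta$, and omit the indices $\alpha\beta$ of the distances. Since $m\ge B_0$, \eqref{eq:own} gives $4E_m\le m$, and so $Z_m\le2m$ by \eqref{eq:master}. Some value $Z$ of the allowance is in force in at least $m/(2L)$ of the steps in $(m/2,m]$, and it satisfies
\[
\min\{m/2,B_\beta\}\le Z\le2m .
\]
By \eqref{eq:master}, applied at the last of these steps, one of them has excess optimism $y\le80LZ/m\le160L$. Let $b$ and $n$ belong to the episode of this step. Lemma~\ref{lem:opt} shows that
\begin{equation}\label{eq:cert}
\rho_\beta(r^\beta+b/4)\le\rho^*_\beta+y .
\end{equation}
By \eqref{eq:bellman} this implies $b(x)/4\le(1+D)(1+y)\le322DL$ for all $x$. As $b(x)\ge B_0/(SAL\,n(x))$, we get $n(x)>1$. So $n(x)$ is a true count, and $N^\beta_m(x)\ge n(x)>0$.

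We now pass from $M_\beta$ to $M_\alpha$. Let $f\ge0$ have bias function $h$ in $M_\beta$. By \eqref{eq:bellman},
\[
f(x)\le\rho_\beta(f)+h(s)-p^\beta_xh\le(1+d^p)\rho_\beta(f)+h(s)-p^\alpha_xh .
\]
Averaging over a distribution in $\Pi_\alpha$ shows that $\rho_\alpha(f)\le(1+d^p)\rho_\beta(f)$. The same holds with $\alpha$ and $\beta$ exchanged, whence $\rho^*_\beta\le\rho_\beta(r^\alpha)+d^r\le\rho^*_\alpha+d$. For $\mu\in\Pi_\alpha$, \eqref{eq:cert} therefore gives
\[
\mu b/4\le(1+d^p)(\rho^*_\beta+y)-\mu r^\beta\le\mu\Delta^\alpha+2d+(1+d)y .
\]
Since $1/n\le SAL\,b/Z$ and $y\le80LZ/m$,
\[
\sum_x\frac{\mu(x)}{N^\beta_m(x)}\le4SAL\Big(\frac{\mu\Delta^\alpha+2d}Z+\frac{80L(1+d)}m\Big).
\]
The theorem follows from $1/Z\le1/B_\beta+2/m$ and $\mu\Delta^\alpha\le1$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $\alpha$ and let $\Psi:=B_\alpha+\Phi_\alpha(B,d)$. By \eqref{eq:master},
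\begin{equation}\label{eq:GE}
G^\alpha\le80B_\alpha+160E_{T_\alpha},
\end{equation}
so it remains to bound $E_{T_\alpha}$. Call step $i$ \textit{late} if $Z_i\ge4\cdot10^7L^2\Psi$. The other steps form an initial segment, and by \eqref{eq:master} they contribute at most $CL^2\Psi$.

Fix a type $\circ$, write $V=V^\circ$, and let $m_0$ be the smallest power of two with $m_0\ge8\Psi^2/(VSA)$. Since $\Psi\ge B_0\ge VSA$, we have $m_0\ge8\Psi$. By \eqref{eq:own} the steps $i<2m_0$ contribute at most $CL\Psi$ to $E^\circ_{T_\alpha}$. We split the remaining steps into at most $\log_2\bar T$ blocks $\{i\le T_\alpha:2m\le i<4m\}$ with $m=m_0,2m_0,4m_0,\dots$. Fix a nonempty block and let $G_{(m)}$ be its pseudo-regret.

\paragraph{The data available at the start of the block.}
Let $t$ be the round of the agent's $m$-th step, and $\eps:=2\Psi/m\le1$. As $\eps T_\alpha(t)=2\Psi>\Phi^\circ_\alpha$, the definition of $\Phi^\circ_\alpha$ implies $W^\circ_\alpha(t,\eps)>VSA/\eps^2$. On the other hand, $m\ge m_0$ implies $m\le VSA/(2\eps^2)$. Let $P$ be the set of agents $\beta\ne\alpha$ with $\bar d^\circ_{\alpha\beta}<\eps$ and $T_\beta(t)>0$, and let $w_\beta:=w_{\beta\alpha}(t,\eps)$. Then
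\[
w:=\sum_{\beta\in P}w_\beta\ge\frac{VSA}{2\eps^2}.
\]
The block starts in round $t+m$. Before this round, each $\beta\in P$ has taken at least $T_\beta(t)$ steps, and also at least $\min\{m,T_\beta\}\ge B_0$ steps. Let $N^\beta$ be its counts at that time and $N:=\sum_{\beta\in P}N^\beta$. By Theorem~\ref{thm:cover} and \eqref{eq:worth}, for all $\mu\in\Pi_\alpha$,
\[
\sum_x\frac{\mu(x)}{N^\beta(x)}\le\frac{800SAL^2}{w_\beta}\Big(1+\frac{\mu\Delta}\eps\Big).
\]
By Cauchy--Schwarz, $1/N(x)\le w^{-2}\sum_{\beta\in P}w_\beta^2/N^\beta(x)$. Hence
\[
\sum_x\frac{\mu(x)}{N(x)}\le\frac{800SAL^2}w\Big(1+\frac{\mu\Delta}\eps\Big)\le\frac{1600L^2\eps}V(\eps+\mu\Delta).
\]
For $F(x):=V/(1600L^2\eps N(x))$ this says that
\begin{equation}\label{eq:F}
\rho_\alpha(r+F)\le\rho^*+\eps\le2 .
\end{equation}

\paragraph{From stationary distributions to the trajectory.}
Let $h'$ be a bias function for $r+F$ and $u:=h^\alpha-h'$. (On outcomes where $F$ is undefined or \eqref{eq:F} fails, set $u:=0$.) The function $u$ is determined at the start of the block. By \eqref{eq:bellman} and \eqref{eq:F} it satisfies $\spn(u)\le3D$ and
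\[
p_xu-u(s)\ge F(x)-(\Delta(x)+\eps)\quad\text{for all }x=(s,a).
\]
Lemma~\ref{lem:drift}, started at step $2m$ with $q_i=p_i$, yields
\[
\sum_{i\text{ in the block}}F(x_i)\le2G_{(m)}+4m\eps+102DL\le2G_{(m)}+9\Psi .
\]

\paragraph{Summing up.}
In a late step of the block we have $\bar\imath=2m$ and hence $\tau\ge\eps$. The episode of this step began in step $2m$ or later, so it uses all samples counted by $N$, that is, $N^\circ\ge N$. By Cauchy--Schwarz and \eqref{eq:own}, the late steps of the block contribute to $E^\circ_{T_\alpha}$ at most
\[
\Big(68Vm\sum_{i\text{ in the block}}\frac L{N(x_i)}\Big)^{1/2}\le C\sqrt{L^3\Psi\,(\Psi+G_{(m)})},
\]
where we used $m\eps=2\Psi$. Summing over the blocks and both types gives
\[
E_{T_\alpha}\le C\big(L^{5/2}\Psi+L^2\sqrt{\Psi G^\alpha}\big).
\]
Inserting this into \eqref{eq:GE} and solving for $G^\alpha$ shows $G^\alpha\le CL^4\Psi$. For $\delta=1/\bar T$ the failure event adds at most $D+1$ to $\E G^\alpha$, and $\E R^\alpha\le\E G^\alpha+D$. \qed

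\section{Proof of Theorem \ref{thm:lower}}

We modify the lower bound construction of \cite{JOA} so that each agent pays for exploration according to its distance from $\alpha$. Choose a type $\circ$, a round $t\in I_\alpha$ and $\eps\in(0,1]$ such that, with $m:=T_\alpha(t)$ and with $\bar d$ in place of $d$ in \eqref{eq:worth},
\begin{equation}\label{eq:choice}
W^\circ_\alpha(t,\eps)\le V^\circ SA/\eps^2,\qquad\eps m\ge\Phi_\alpha(B,\bar d)/3 .
\end{equation}
Set $c:=10^{-7}$, $\xi:=c\eps$, $\theta:=2/D\le1/4$, and for every agent $\beta$
\[
\kappa_\beta:=\max\{\xi,\bar d^r_{\alpha\beta}\}/40,\qquad z_\beta:=\bar d^p_{\alpha\beta}/8,\qquad\xi_\beta:=c\max\{\eps-\bar d^\circ_{\alpha\beta},0\}.
\]
In particular $\kappa_\alpha=\xi/40$, $z_\alpha=0$ and $\xi_\alpha=\xi$.

\paragraph{The instances.}
All rewards are Bernoulli and independent of the transitions. One state is a \textit{trap}, in which all agents start. The other $S-1$ states form a tree of minimal depth $\ell$ with branching factor $\lceil A/2\rceil-1\ge\sqrt A$. Thus $\ell\le2\log_AS+1\le1/\theta$. In the \textit{base instance} the MDP of agent $\beta$ is as follows.
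\begin{itemize}
\item In the trap, every action has mean reward $1/4$. It leads to the root with probability $\theta$ and otherwise stays in the trap.
\item Each tree state has $\lceil A/2\rceil$ deterministic \textit{moves} with mean reward $1/2+\kappa_\beta$. There is one move to each child, and the remaining moves lead to the root.
\item The other actions in a tree state are \textit{arms} with mean reward $3/4$. An arm leads to the trap with probability $\theta(1+z_\beta)\le1/2$ and otherwise leaves the state unchanged.
\end{itemize}
There are $K=(S-1)\lfloor A/2\rfloor\ge\max\{45,SA/3\}$ arms. For each arm $x$ we define an \textit{alternative instance} that differs from the base instance only in $x$. If $\circ=r$, the mean reward of $x$ for agent $\beta$ becomes $(3+\xi_\beta)/4$. If $\circ=p$, its probability of leading to the trap becomes $\theta(1+z_\beta-\xi_\beta)$. We write $\E_0$ and $\E_x$ for the respective expectations.

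All these instances are in $\cC$. Any tree state can be reached in at most $1/\theta+\ell\le D$ expected steps, and the trap in at most $1/\theta$ expected steps by an unmodified arm. By the triangle inequality, the mean rewards of two agents $\beta,\gamma$ differ by at most $\bar d^r_{\beta\gamma}/40$, and $d^p_{\beta\gamma}\le2(1/8+c)\bar d^p_{\beta\gamma}$.

Let $h$ be $0$ in the trap and $1/(4\theta)$ in the tree, and let $\psi^\beta(s,a):=r^\beta(s,a)+p^\beta_{s,a}h-h(s)$. In the base instance, $\psi^\beta$ equals $1/2$ in the trap, $1/2+\kappa_\beta$ for moves, and $1/2-z_\beta/4$ for arms. In the alternative instance, $\psi^\alpha(x)=1/2+\xi/4$ for either type. Since the agents start where $h$ is minimal, telescoping shows that in every instance and for every number $k$ of steps
\begin{equation}\label{eq:psi}
\E\sum_{i\le k}r^\beta(x_i)\le\E\sum_{i\le k}\psi^\beta(x_i).
\end{equation}

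\paragraph{The other agents collect few samples.}
Let $N^\beta(x)$ be the number of times agent $\beta$ plays arm $x$ up to round $t$, and $N^\beta:=\sum_xN^\beta(x)$. In the base instance, playing only moves gives average reward $1/2+\kappa_\beta$. So for $\beta\ne\alpha$, \eqref{eq:psi} implies
\[
B_\beta\ge\E_0R^\beta\ge(\kappa_\beta+z_\beta/4)\,\E_0N^\beta\ge\frac c{80}(\eps+\bar d_{\alpha\beta})\,\E_0N^\beta .
\]
This is the only use of the budgets. Moreover, an agent cannot enter the trap more often than it leaves it. Hence $\theta(1+z_\beta)\E_0N^\beta\le\theta T_\beta(t)$, which gives $\E_0N^\beta\le8T_\beta(t)/(1+\bar d_{\alpha\beta})$. Together,
\begin{equation}\label{eq:few}
\E_0N^\beta\le\frac{80}c\,w_{\beta\alpha}(t,\eps).
\end{equation}

\paragraph{Some alternative is hard to detect.}
Let $\KL_x$ be the Kullback--Leibler divergence of the law of the joint history up to round $t$ in the base instance from its law in alternative $x$. By the chain rule, it is the sum over $\beta$ of $\E_0N^\beta(x)$ times the divergence of one observation of $\beta$ in $x$. The latter is zero if $\bar d^\circ_{\alpha\beta}\ge\eps$. Otherwise it is at most $8\xi^2/V^\circ$, by the bound $(a-a')^2/(a'(1-a'))$ for Bernoulli distributions with parameters $a,a'$. By \eqref{eq:choice}, \eqref{eq:few} and $N^\alpha\le m$,
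\[
\sum_x\KL_x\le\frac{8\xi^2}{V^\circ}\cdot\frac{80}c\,W^\circ_\alpha(t,\eps)\le640cSA\le1920cK .
\]
By Markov's inequality there is an arm $x$ with both $\KL_x\le5760c$ and $\E_0N^\alpha(x)\le3m/K\le m/15$. Pinsker's inequality gives $\E_xN^\alpha(x)\le m/15+m\sqrt{\KL_x/2}\le m/10$.

\paragraph{The regret in this alternative.}
Consider the policy of agent $\alpha$ that moves from the root to the state of $x$ and plays $x$. In each cycle it spends on average $1/\theta$ steps in the trap, at most $1/\theta$ steps on moves, and at least $1/\theta$ steps on $x$. Its average reward equals its average of $\psi^\alpha$, so $\rho^*_\alpha\ge1/2+\xi/12$. By \eqref{eq:psi}, the expected regret of $\alpha$ in its first $m$ steps is at least
\[
\frac{m\xi}{12}-m\kappa_\alpha-\frac\xi4\,\E_xN^\alpha(x)\ge\frac{m\xi}{30}.
\]
The expected regret in the remaining steps is at least $-D$. With \eqref{eq:choice} we obtain $\E_xR^\alpha\ge c\,\Phi_\alpha(B,\bar d)/90-D$. \qed

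\section{Proofs of Corollaries \ref{cor:two} and \ref{cor:many}}

We write $\asymp$ for equality up to constant factors. Suppose that in some round agent $\alpha$ has taken $m$ steps. Suppose further that $J\ge1$ other agents, each with budget $B$ and distance bounds $\bar d^r,\bar d^p$ to $\alpha$, have taken $T'$ steps each. Let $\Lambda^\circ:=V^\circ SA$. As $B/(\eps+\bar d)\asymp\min\{B/\eps,B/\bar d\}$, the supremum of all $\eps\le1$ with $\eps^2W^\circ_\alpha\le\Lambda^\circ$ is
\begin{equation}\label{eq:eps}
\asymp\ \min\Bigg\{1,\ \sqrt{\frac{\Lambda^\circ}m},\ \ \bar d^\circ+\sqrt{\frac{(1+\bar d)\Lambda^\circ}{JT'}}+\sqrt{\frac{\bar d\,\Lambda^\circ}{JB}}+\frac{\Lambda^\circ}{JB}\Bigg\}.
\end{equation}
The product of this expression with $m$ is nondecreasing in $m$, both for fixed $T'$ and for $T'=m$. So in these cases $\Phi^\circ_\alpha$ is determined by $m=T_\alpha\ge\Lambda^\circ$, where the bound $1$ can be dropped.

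\paragraph{Corollary \ref{cor:two}.}
Take $J=1$ and $T'=T_1$. Since $B\ge\sqrt{DSAT_1}$, we have $\Lambda^\circ/B\le\sqrt{\Lambda^\circ/T_1}$, and \eqref{eq:eps} gives $\Phi_2\asymp\cR_2$. Also $\Phi_1\le2\sqrt{DSAT_1}\le2B$. Now apply Theorem~\ref{thm:upper} with budgets $(B,B_0)$, and Theorem~\ref{thm:lower}.

\paragraph{Corollary \ref{cor:many}.}
Let $\Lambda:=DSA$ and $X:=(d\Lambda T^2/k)^{1/3}$. By \eqref{eq:eps}, for $k\ge2$ simultaneous agents with common budget $B$ the learning cost is of order
\[
\varphi_k(B):=\min\big\{\sqrt{SAT},dT\big\}+\min\Big\{\sqrt{\Lambda T},\ \sqrt{\frac{\Lambda T}k}+\frac{X^{3/2}}{\sqrt B}+\frac{\Lambda T}{kB}\Big\}.
\]
For known rewards the first minimum is absent. We claim that $B\asymp\cR(k)$ implies $\varphi_k(B)\asymp\cR(k)$. For the upper bound, note that $\Lambda T/(kB)=O(\sqrt{\Lambda T/k})$. If $X\le\sqrt{\Lambda T}$, then $\cR(k)\ge X$ and so $X^{3/2}/\sqrt B=O(X)$, while otherwise $\sqrt{\Lambda T}\le\cR(k)$. The lower bound is immediate unless the second term of $\cR(k)$ is the largest. In that case $B=O(X)$, and so $X^{3/2}/\sqrt B=\Omega(X)$.

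The upper bound in (a) now follows from Theorem~\ref{thm:upper} with budgets $\max\{B_0,\cR(\aleph)\}$. For the lower bound, either some agent has worst-case regret above $\cR(\aleph)$, or Theorem~\ref{thm:lower} applies with budgets $\cR(\aleph)$.

In (b) the case $k=1$ follows from $\Phi_1\asymp\sqrt{\Lambda T}$. For the upper bound use $B_k=\max\{B_0,\cR(k)\}$. The predecessors of agent $k$ have budgets at least $\cR(k)$ and have completed all their steps, so $\Phi_k=O(\varphi_k(\cR(k)))=O(\cR(k))$. For the lower bound, $\sqrt j\,\cR(j)$ is nondecreasing, which gives $\sum_{j<k}\cR(j)\le2k\cR(k)$. The total worth of the predecessors is thus at most $\min\{kT,\,O(k\cR(k))/(\eps+d)\}$, and later agents, given the trivial budget $T$, have worth zero. By \eqref{eq:eps} with $m=T$ we get $\Phi_k=\Omega(\varphi_k(B))$ for some $B\asymp\cR(k)$, and Theorem~\ref{thm:lower} completes the proof. \qed

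\begin{thebibliography}{99}\small

\bibitem{monster} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \textit{ICML}, 2014.

\bibitem{regal} P.~L. Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In \textit{UAI}, 2009.

\bibitem{blanchard} M.~Blanchard and V.~Goyal. Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313, 2025.

\bibitem{boone} V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In \textit{NeurIPS}, 2024.

\bibitem{bubeck} S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration in multi-armed bandits problems. In \textit{ALT}, 2009.

\bibitem{cover} T.~M. Cover and J.~A. Thomas. \textit{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{duchi} J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \textit{J. Mach. Learn. Res.}, 20, 2019.

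\bibitem{foster} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem{scal} R.~Fruit, M.~Pirotta, A.~Lazaric, and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In \textit{ICML}, 2018.

\bibitem{JOA} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \textit{J. Mach. Learn. Res.}, 11:1563--1600, 2010.

\bibitem{kolter} J.~Z. Kolter and A.~Y. Ng. Near-Bayesian exploration in polynomial time. In \textit{ICML}, 2009.

\bibitem{krishna} S.~K. Krishnamurthy, R.~Zhan, S.~Athey, and E.~Brunskill. Proportional response: Contextual bandits for simple and cumulative regret minimization. In \textit{NeurIPS}, 2023.

\bibitem{labbi} S.~Labbi, D.~Tiapkin, L.~Mancini, P.~Mangold, and E.~Moulines. Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. arXiv:2410.22908, 2024.

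\bibitem{lance} T.~Lancewicki, A.~Rosenberg, and Y.~Mansour. Cooperative online learning in stochastic and adversarial MDPs. In \textit{ICML}, 2022.

\bibitem{lazaric} A.~Lazaric. Transfer in reinforcement learning: A framework and a survey. In \textit{Reinforcement Learning: State-of-the-Art}. Springer, 2012.

\bibitem{menard} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. In \textit{ICML}, 2021.

\bibitem{puterman} M.~L. Puterman. \textit{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{simchi} D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In \textit{AISTATS}, 2023.

\bibitem{taylor} M.~E. Taylor and P.~Stone. Transfer learning for reinforcement learning domains: A survey. \textit{J. Mach. Learn. Res.}, 10:1633--1685, 2009.

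\bibitem{TO} A.~Tuynman and R.~Ortner. Quantification of transfer in reinforcement learning via regret bounds for learning agents. arXiv:2202.01182, 2022.

\bibitem{woo} J.~Woo, G.~Joshi, and Y.~Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.

\bibitem{wu} Z.~Wu, R.~Zheng, J.~Zuo, Z.~Xu, and F.~Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.

\bibitem{xu} Z.~Xu, K.~W. Zhang, and S.~A. Murphy. The fallacy of minimizing cumulative regret in the sequential task setting. arXiv:2403.10946, 2024.

\bibitem{zamir} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem{zhangwang} C.~Zhang and Z.~Wang. Provably efficient multi-task reinforcement learning with model transfer. In \textit{NeurIPS}, 2021.

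\end{thebibliography}

\end{document}
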